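# An Optimal-Time Approximation Scheme for $W_p$ Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mu$ and $\nu$ be probability distributions on $n$ points of an arbitrary metric space, with masses that are multiples of $1/U$ for some $U\le n^{O(1)}$. Agarwal, Chubet, Raghvendra and Yao showed that a $(4+\varepsilon)$-approximate $W_p$ optimal-transport (OT) plan can be found in $O(n^2)$ time. We give a Las Vegas algorithm that finds a $(1+\varepsilon)$-approximate plan in $O(n^2)$ expected time on a word RAM, for every $p\in[1,\infty]$ and every constant $\varepsilon>0$. For $p=O(\log n)$, the same bound holds even when $\varepsilon$ is inverse polynomial in $n$. Both results follow from an algorithm that solves the transportation problem *exactly* in $O(n^2)$ expected time, for arbitrary polynomially bounded integer costs. For masses with many more bits, we improve the factor to $3+\varepsilon$.

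## 1 Introduction

Let $A$ and $B$ be sets of at most $n$ points in a space with metric $\mathsf d$, carrying distributions $\mu$ and $\nu$ whose masses are integer multiples of $1/U$. A *transport plan* $\sigma$ is a distribution on $A\times B$ with marginals $\mu$ and $\nu$. Its cost is

$$w_p(\sigma)=\Big(\sum_{a,b}\sigma(a,b)\,\mathsf d(a,b)^p\Big)^{1/p},\qquad w_\infty(\sigma)=\max_{\sigma(a,b)>0}\mathsf d(a,b).$$

The least cost of a plan is $W_p=W_p(\mu,\nu)$. A plan is *$\alpha$-approximate* if it costs at most $\alpha W_p$, and *integral* if its entries are multiples of $1/U$. Some optimal plan is always integral.

Exact plans can be obtained from minimum-cost flow. On dense instances this takes $n^{2+o(1)}$ time (Chen et al. (2022); Haeupler et al. (2026)) or $n^2\log^{O(1)}n$ time (van den Brand et al. (2021); Wice (2026)). These bounds exceed the time needed to read the distances.

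On the approximation side, Lahn et al. (2025) obtained the factor $O(\log n)$ for finite $p$ in near-quadratic time. Agarwal et al. (2026, Theorem 1.1) obtained $4+\varepsilon$ for all $p\in[1,\infty]$ in time $O(n^2+(n^{3/2}\varepsilon^{-1}\log n\log\Delta)^{1+o(1)}\log U)$, where $\Delta$ is the spread. They also identified a barrier: a factor below $2$ for $W_\infty$ in $O(n^2)$ time would give bipartite perfect matching in $O(n^2)$ time. Andoni et al. (2026) gave subquadratic algorithms with larger factors for metrics that support fast nearest-neighbor search.

**Our results.** We use a word RAM with $\Theta(\log n)$-bit words. Each distance is a floating-point number of $O(1)$ words and can be read in $O(1)$ time. Our main result turns the constant factor into an approximation scheme.

**Theorem 1.1.** *Let $U\le n^{O(1)}$, $p\in[1,\infty]$ and $n^{-O(1)}\le\varepsilon\le1/2$. In any metric space, a Las Vegas algorithm computes a $(1+\varepsilon)$-approximate $W_p$ plan in $O(n^2\log(1/\varepsilon))$ expected time. If $p=O(\log n)$, the expected time is $O(n^2)$.*

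It rests on an exact algorithm that does not need the triangle inequality.

**Theorem 1.2.** *Let $U\le n^{O(1)}$, and let $c$ be any matrix of nonnegative integer costs on $A\times B$ bounded by $n^{O(1)}$. A Las Vegas algorithm computes an integral plan minimizing $\sum\sigma(a,b)c_{ab}$ in $O(n^2)$ expected time.*

This time is linear in the size of the input. Theorem 1.2 covers the weighted assignment problem, and hence the matching problem behind the barrier above.

The two theorems have limitations. They bound the expected time, they rely on word-level parallelism, and their constants are impractical. They also require masses of $O(\log n)$ bits, whereas the bound of Agarwal et al. (2026) stays quadratic up to $O(n^{1/8})$ bits. A simple variant of their network gives a smaller improvement throughout that range.

**Theorem 1.3.** *For every $U$, $p\in[1,\infty]$ and $0<\varepsilon\le 1/2$, a $(3+\varepsilon)$-approximate $W_p$ plan can be computed with high probability using $O(n^2)+n^{3/2+o(1)}\log^2(U/\varepsilon)$ arithmetic operations.*

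**Our approach.** We follow a central path of the dual program and compute each step by a flow on a sparse subgraph (Section 3). Finding these subgraphs amounts to slightly more than $\log n$ passes over the cost matrix. A data structure performs all of them in $O(n^2)$ total time (Section 2). It skips most entries and compares the others through codes of $O(\log\log n)$ bits, many to a word. A code that proves too coarse is rebuilt from a random four-cycle, and we show that this happens $O(1)$ times per entry on average.

Several ingredients have precedents. Sampling constraints and collecting the violated ones goes back to Clarkson (1995). Comparing differences of costs is due to Fredman (1976), and Chan (2010) combined it with geometric partitions. Larsen & Williams (2017) store certified rectangles with lists of exceptions. Cheriyan & Mehlhorn (1996) applied word packing to transportation. Our probes use the multi-level sampling and ball growing of Bourgain (1985). Our barrier plays the role of the weighted barrier of Lee & Sidford (2014), and refreshing data on several time scales is standard in interior-point methods (Cohen et al. (2019)).

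## 2 Cost Approximation and Violation Queries

In Sections 2 and 3, we pad $A$ and $B$ with points of mass zero so that $|A|=|B|=n$, and let $V$ be their disjoint union. Each *edge* $e=(a,b)\in A\times B$ has an integer cost $1\le c_e\le C$, where $C\le n^{O(1)}$ is a power of two. We assume that $n$ is large. The notation $\tilde O$ hides powers of $\log n$.

For $y\in\mathbb R^V$, define the *slack* and the dual objective by

$$s_{ab}(y)=c_{ab}-y_a+y_b,\qquad f(y)=\sum_a\mu(a)y_a-\sum_b\nu(b)y_b .$$

By duality, the optimal transport cost is the maximum of $f$ over $\mathcal Y=\{y\in[0,C]^V:s(y)\ge0\}$. We fix a maximizer $y^*$, with slacks $s^*$, for use in the analysis only. Set

$$D=\lceil(\log n)^{1/100}\rceil,\qquad K=D^{3\kappa},\qquad h=2\lceil\log_2(K+1)\rceil+3=\Theta(\log\log n),$$

where $\kappa$ is a large constant integer. The exponents hidden in $\tilde O$ will not depend on $\kappa$. We can therefore choose $\kappa$ so that every bound $\tilde O(n^2K^{-1/3})$ below is $o(n^2)$.

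A function on $A\times B$ is *separable* if it has the form $\varphi(a,b)=x_a+x_b$, with $O(\log n)$-bit numbers $x_v$. A *violation query* consists of a separable $\varphi$ and a *scope* $X\subseteq V$. Its answer is the sorted list of edges $e$ that have an endpoint in $X$ and satisfy $c_e<\varphi(e)$. The query is *full* if $X=V$, and *partial* otherwise. Its *defect* is

$$\operatorname{def}(\varphi)=\big|\{e:\ c_e-\varphi(e)<s^*_e/(12K)\}\big| .$$

Every reported edge counts toward the defect. We will use the following range-tree decomposition.

**Lemma 2.1.** *Given $m\le(\log n)^{0.9}$ separable functions, one can partition $A\times B$ in $n^{1+o(1)}$ time into rectangles $A'\times B'$, with $\sum(|A'|+|B'|)=n^{1+o(1)}$, on each of which every function has constant sign.*

*Proof.* For one function, split the numbers $x_a$ and $-x_b$ into those below, equal to and above their median. Recurse on the lower part and on the upper part. The other pairs form $O(1)$ rectangles of constant sign. This multiplies the total size by $O(\log n)$. Repeating inside each rectangle for the remaining functions gives $n\cdot O(\log n)^m=n^{1+o(1)}$. □

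**Constructing tiles.** Draw $D^9$ points $u\in B$, $D^6$ points $u'\in A$ and $D^{21}$ edges $e'$, all uniformly and independently. Define the *offset* $o_{uu'}(a,b)=c_{ab}-c_{au}-c_{u'b}$. Let $\mathcal R$ consist of the constants $\pm\infty$ and the $D^{36}$ separable functions

$$(a,b)\mapsto c_{au}+c_{u'b}+o_{uu'}(e').$$

Apply Lemma 2.1 to the differences of these functions, and cut each rectangle into $N\times N$ *tiles*, where $N=K^{10}$. Only $n^{1+o(1)}$ edges are left over, and every query checks them directly. On each tile, $\mathcal R$ is totally ordered.

For every tile and every member of $\mathcal R$, estimate by sampling, to within $D^{-3}$, the fraction of the tile on which the member exceeds $c$. This takes $o(N^2)$ time per tile. The *floor* of the tile is the largest member whose estimate is at most $2D^{-3}$. An edge whose cost lies below the floor is an *exception*. One pass lists all exceptions. With high probability, they form at most a $3D^{-3}$ fraction of each tile, and every member above the floor exceeds $c$ on more than a $D^{-3}$ fraction.

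A partial query *scans* the edges incident to $X$. In each tile, a full query scans the exceptions, together with the rows and columns of a minimum vertex cover of $\{e:\varphi(e)>\text{floor}(e)\}$. This graph has nested neighborhoods, so the cover is found by sorting. In both cases every edge of the answer is scanned.

**Lemma 2.2.** *A fixed full query $\varphi$ scans $O(n^2/D^3+D^9\operatorname{def}(\varphi))$ edges in expectation.*

*Proof.* Define $\bar x_a=\min_u(c_{au}-x_u)$ and then $\bar x_b=\min_{u'}(c_{u'b}-\bar x_{u'})$, with minima over the drawn points. For a uniformly random edge $e=(a,b)$, we have three bounds.

- $\Pr[\bar x_a<x_a]\le D^9\operatorname{def}(\varphi)/n^2$, since this event requires $c_{au}<\varphi(a,u)$ for some $u$.
- $\Pr[\bar x_b<x_b]\le D^6/D^9$. For some $u'$, the number $c_{u'b}-x_b$ must be smaller than all $D^9$ numbers $c_{u'u}-x_u$, which are exchangeable with it.
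- $\Pr[c_{ab}<\bar x_a+\bar x_b]\le D^{-6}$, since $a$ is exchangeable with the points $u'$.

We can write $\bar x_a+\bar x_b=\min_{u,u'}(c_{au}+c_{u'b}+t_{uu'})$ with $t_{uu'}=-x_u-\bar x_{u'}$. Raise each $t_{uu'}$ to the least drawn offset $o_{uu'}(e')\ge t_{uu'}$, or to $+\infty$ if there is none. Call the resulting minimum $\varphi^+$.

Suppose that $\bar x_a+\bar x_b\le c_e<\varphi^+(e)$. Then for some $(u,u')$, among $e$ and the drawn edges, $e$ alone has the least offset that is at least $t_{uu'}$. This has probability at most $D^{15}/D^{21}$. Hence $\Pr[c_e<\varphi^+(e)]\le2D^{-6}$.

On each tile, $\varphi^+$ equals one member of $\mathcal R$. By Markov's inequality, the tiles in which this member lies above the floor have expected total area $O(n^2/D^3)$. In every other tile, the vertices with $\bar x_v<x_v$ form a vertex cover. The first two bounds and the bound on the exceptions finish the proof. □

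### 2.1 Short Codes

Each tile keeps a table of *row items* $(a,\alpha)$ and *column items* $(b,\alpha')$, where $\alpha$ and $\alpha'$ are numbers. The *code* of $e=(a,b)$ is the pair of table indices of one item for $a$ and one for $b$. Its value is $\ell_e=\alpha+\alpha'$, and we maintain $\ell_e\le c_e$. Initially $\ell_e=-\infty$.

The table will never hold more than $N^2/K^2$ items, so a code has $O(h)$ bits. We store the codes in three packed arrays: by rows, by columns, and along the list of exceptions. Changing a code takes $O(1)$ time. A scanned edge is *flagged* if $\ell_e<\varphi(e)$. We answer the query by reading the true costs of the flagged edges.

**Lemma 2.3.** *If a query scans $S$ edges, the flagged edges can be listed in $S\,h^{O(1)}/\log n+\tilde O(n^2/K^2)$ time, plus $O(1)$ time for each.*

*Proof.* In each tile, sort the numbers $\alpha-x_a$ and $x_b-\alpha'$ over all items and replace them by their ranks. An edge is flagged exactly when its row item has a smaller rank than its column item. Copy the scanned codes, a word at a time, into chunks of $m=N^2/K^2$ codes, and attach the table of ranks to each chunk.

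One fixed Boolean circuit of size $mh^{O(1)}$ processes a chunk. A sorting network (Batcher (1968)) sorts the codes together with the table by row index. A segmented prefix circuit then copies each rank to the codes that follow it. The same is done for column indices. Finally, the ranks are compared and the flagged codes are sorted to the front.

With word length $w$, we evaluate this circuit on $w$ chunks at once, one per bit position. Converting to and from that layout requires transposing $w\times w$ bit matrices, which takes $O(w\log w)$ operations each by recursive block swaps. □

**Rebuilding codes.** After each query we recode the flagged edges. Divide each tile into *strips* of $\sqrt N$ columns, and let $\mathcal F$ be the set of flagged edges of one strip.

(i) Each row $a$ that meets $\mathcal F$ picks a column $b'(a)$ uniformly among its flagged columns.

(ii) Draw $|\mathcal F|$ independent triples $(a',b,b')$. Here $(a',b)$ is uniform in $\mathcal F$, and $b'$ is uniform among the flagged columns of $a'$. For each pair $(b,b')$ that occurs, let $a'(b,b')$ be the row of its first occurrence.

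(iii) For $(a,b)\in\mathcal F$, put $b'=b'(a)$ and $a'=a'(b,b')$. If $a'$ is undefined, keep the old code. Otherwise let
$$d=c_{ab}-c_{ab'}-c_{a'b}+c_{a'b'},$$
and round $d$ down to a number $\tilde d$ with $\lceil\log_2K\rceil+6$ significant bits. The new items are $(a,\ c_{ab'}+\tilde d)$ and $(b,\ c_{a'b}-c_{a'b'})$.

There are $O(K\log n)$ possible values of $\tilde d$. We append all items that this query could use, which is $O(N^{3/2}K\log n)$ per tile. Over $K$ queries the table stays below $N^2/K^2$ items. Recoding takes $O(1)$ expected time per edge, since a leading bit can be found in constant time (Fredman & Willard (1993)).

**Lemma 2.4.** *Over at most $K$ queries, the expected total number of flags is $O(n^2+\sum\operatorname{def}(\varphi))$.*

*Proof.* Call a code *accurate* if $c_e-\ell_e\le s_e^*/(12K)$. An edge with an accurate code is flagged only if it counts toward the defect.

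Pick $(a,b)$ uniformly in $\mathcal F$. Then $(a,b,b'(a))$ has the same law as the triples in step (ii), and this law is symmetric in the two columns. There are $N$ column pairs, so $a'$ is undefined with probability at most $N/|\mathcal F|$.

Given $(b,b')$ and given that $a'$ is defined, the rows $a$ and $a'$ are independent and identically distributed. The law of the four-cycle is thus invariant under swapping the rows and under swapping the columns. Consequently, with probability at least $1/4$, the edge $(a,b)$ has the largest value of $s^*$ on the cycle. Potentials cancel around the cycle, so in this case

$$|d|=|s^*_{ab}-s^*_{ab'}-s^*_{a'b}+s^*_{a'b'}|\le2s^*_{ab}.$$

Since $d-\tilde d\le|d|/(32K)$, the new code is then accurate.

In expectation, at least $(|\mathcal F|-N)/4$ edges of $\mathcal F$ therefore end with accurate codes. At most $n^2$ codes are accurate at any time, and a query overwrites at most $\operatorname{def}(\varphi)$ of them. The terms $N$, summed over all strips and queries, total at most $Kn^2/\sqrt N\le n^2$. □

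Combining Lemmas 2.2–2.4 gives the following bound.

**Lemma 2.5.** *Consider at most $K$ queries, chosen independently of the random choices of the data structure. Suppose that $Q$ of them are full, and that the scopes of the others have total size $M$. All answers are exact, and the expected total time, including preprocessing, is*

$$O(n^2)+\Big(\frac{Qn^2}{D^3}+Mn\Big)\frac{h^{O(1)}}{\log n}+\tilde O\Big(\sum\operatorname{def}(\varphi)\Big).$$

## 3 An Exact Algorithm

We use one external tool. On a graph with $n'$ vertices, $m'$ arcs and polynomially bounded integer data, an integral minimum-cost flow can be found with high probability in $\tilde O(m'+n'^{3/2})$ time (van den Brand et al. (2021), Theorem 1.4). Optimal dual potentials are shortest-path distances in the residual graph, and take a further $\tilde O(m'+n')$ time (Bernstein et al. (2022)).

Set $q=h^5$, $R=3q$, $r=h^4$ and $\beta=1/(32h^2)$. Let $\zeta=\Theta((nCU)^{-3})$ be a power of two. A *radius* is a power of two in $[\zeta/2,4C]$, so there are $O(\log n)$ radii. A point of $\mathcal Y$ is *interior* if all its slacks are at least $\zeta/2$.

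For two potentials $y,y'$, write $\partial_e=s_e(y')-s_e(y)$. Along any walk $e_1,\dots,e_{2m+1}$ from $a$ to $b$,

$$\partial_{ab}=\partial_{e_1}-\partial_{e_2}+\dots+\partial_{e_{2m+1}}.\tag{1}$$

### 3.1 A Barrier Built from Random Probes

**Probes.** A *probe* consists of $K$ independent uniform *samples* from $V$, a uniform integer $k\in\{1,\dots,h\}$, and a set $Z$ of samples. To draw $Z$, pick $i\in\{1,\dots,h\}$ uniformly and keep each sample with probability $2^{-i}$. Repeated vertices count as distinct samples.

A *walk from* $v\in V$ has at least one edge and visits only samples after $v$. Its *length* is the sum of its slacks. It is *admissible* if it has at most $k$ edges and ends in $Z$.

Let $\operatorname{dist}_j(v)$ be the least length of a walk from $v$ to $Z$ with at most $j$ edges. Let $\operatorname{near}(v)$ be the least length of a one-edge walk from $v$. We cap both at $8hC$, which is also their value if no such walk exists. The three *tests* of the probe are the separable functions

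$$\operatorname{near}(a),\qquad\operatorname{dist}_k(a)-\operatorname{dist}_{k-1}(b),\qquad\operatorname{dist}_k(b)-\operatorname{dist}_{k-1}(a).$$

**Lemma 3.1.** *For $y\in\mathcal Y$ and each test $\tau$, the expected number of edges with $s_e(y)<\tau(e)$ is $O(hn^2/K)$.*

*Proof.* Consider the second test and a uniform edge $(a,b)$. Regard $b$ as an extra sample, conditioned to lie in $B$ and outside $Z$. This condition has probability at least $1/4$. If $s_{ab}+\operatorname{dist}_{k-1}(b)<\operatorname{dist}_k(a)$, then the extra sample lies on every shortest admissible walk from $a$. At most $h$ of the $K+1$ exchangeable samples have this property. The third test is symmetric. For the first test, the extra sample must be the unique nearest one. □

A probe *anchors $v$ at $u\in Z$ with radius $\lambda$* if $k<h$, some admissible walk from $v$ has length at most $k\lambda$, and every admissible walk from $v$ of length at most $(k+1)\lambda$ ends at $u$.

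We need an isolation bound. For nonempty nested sets $S_1\subseteq\dots\subseteq S_h$ of at most $K+1$ samples,

$$\Pr_{k,Z}\big[\,1<k<h,\text{ and }Z\cap S_{k+1}\text{ is a single sample, lying in }S_{k-1}\big]\ge2\beta.\tag{2}$$

Indeed, some $k$ satisfies $|S_{k+1}|\le2|S_{k-1}|$, and some $i$ satisfies $1/4<2^{-i}|S_{k+1}|\le1/2$. Given these choices, the event has probability at least $1/16$.

**Lemma 3.2.** *Fix $y\in\mathcal Y$, an edge $(a,b)$ and a radius $\lambda$. With probability at least $2\beta$, a random probe either has a test exceeding $\lambda$ at $(a,b)$, or anchors $a$ and $b$ at the same sample with radius $\lambda$.*

*Proof.* Fix the samples. We may assume $\operatorname{near}(a)\le\lambda$. Let $S_j$ contain the ends of the walks from $a$ or $b$ with at most $j$ edges and length at most $j\lambda$. In the event (2), the isolated sample lies in $S_{k-1}$, say by a walk from $a$. Then $a$ is anchored there. Either $b$ is anchored there too, or $\operatorname{dist}_k(b)>k\lambda\ge\operatorname{dist}_{k-1}(a)+\lambda$. □

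**The barrier.** Fix a vertex $v$, a probe and a radius $\lambda$, and define the *scale* $\xi=h^2\lambda$. Give each admissible walk $P$ from $v$ the weight

$$\omega_P=2^q\prod_{e\in P}(1+s_e/\xi)^{-q},$$

and add an empty walk of weight $1$. The corresponding *term* is $\psi=-\ln\sum_P\omega_P$. Let $\pi_y$ be the distribution on walks proportional to the weights at $y$. Define

$$\Psi=\Psi_1+\Psi_2,\qquad\Psi_1=\mathbb E_{v,\text{probe}}\sum_\lambda\psi,\qquad\Psi_2=\mathbb E_e\,q\ln(1+s_e/\zeta),$$

where $v$ and $e$ are uniform. Up to an additive constant, each term of $\Psi_2$ has the same form, with a single one-edge walk and scale $\zeta$. Sums of log-convex functions are log-convex, so every term is a concave, nondecreasing function of the slack vector.

The *midpoint gap* of a term is $J_\psi(y,y')=\psi(\frac{y+y'}2)-\frac12(\psi(y)+\psi(y'))\ge0$. Put $J_v=\mathbb E_{\text{probe}}\sum_\lambda J_\psi$, and let $J\ge\mathbb E_vJ_v$ be the midpoint gap of $\Psi$. Within a term, write $\rho_e=(\xi+s_e(y'))/(\xi+s_e(y))$.

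**Lemma 3.3.** *Let $y,y'\in\mathcal Y$.*

*(i) Multiplying all slacks by $1-\alpha$, for $0\le\alpha\le1/2$, decreases each of $\Psi$ and $\Psi_1$ by at most $2\alpha R$.*

*(ii) If $v$ is anchored at $u$ with radius $\lambda$, then with probability at least $0.99$, a walk drawn from the corresponding $\pi_y$ ends at $u$ and has length at most $h\lambda$.*

*(iii) The total variation distance between $\pi_y$ and $\pi_{y'}$ is at most $\sqrt{2J_\psi}$. For $0<\alpha\le1$, a walk drawn from $\pi_y$ has an edge with $|\rho_e-1|>\alpha$ with probability at most $18J_\psi/\alpha^2$.*

*Proof.* (i) There are at most $e^{h^2}$ walks, so the terms of $\Psi_1$ lie in $[-2q,0]$. Halving the slacks has the same effect as doubling $\lambda$. The sum over radii therefore telescopes, and $\Psi_1$ loses at most $2q$. Also $\Psi_2$ loses at most $q$. Concavity handles $\alpha<1/2$.

(ii) Some walk has weight at least $2^qe^{-qk/h^2}$. We have $\ln(1+(k+1)/h^2)\ge(k+\frac12)/h^2$. So every walk longer than $(k+1)\lambda$, and also the empty walk, is lighter by a factor of at least $e^{q/(2h^2)}=e^{h^3/2}$. This far exceeds the number of walks.

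(iii) Put $b_P=\prod_{e\in P}(2\sqrt{\rho_e}/(1+\rho_e))^q\le1$. Substitution gives

$$e^{-J_\psi}=\sum_Pb_P\sqrt{\pi_y(P)\,\pi_{y'}(P)} .$$

The Hellinger affinity is thus at least $e^{-J_\psi}$, so the total variation distance is at most $\sqrt{1-e^{-2J_\psi}}$. By Cauchy–Schwarz, $\mathbb E_{\pi_y}b_P^2\ge e^{-2J_\psi}\ge1-2J_\psi$. An edge with $|\rho_e-1|>\alpha$ forces $1-b_P^2\ge(\rho_e-1)^2/(\rho_e+1)^2\ge\alpha^2/9$. Apply Markov's inequality. □

A small midpoint gap controls all edges among the samples at once.

**Lemma 3.4.** *Let $y$ be interior and $y'\in\mathcal Y$. With probability $1-O(h^2K\,J(y,y'))$, every edge $e$ between two samples of a random probe satisfies $\partial_e\le6h^3s_e(y)$.*

*Proof.* Add one more sample. Each of the $K+1$ samples can serve as $v$, with the other $K$ forming a probe. We draw $k$ and $Z$ once for all of these probes. Given the samples, let $Y$ be the sum, over all choices of $v$ and $\lambda$, of the probability that the random walk has an edge with $\rho_e>2$. By Lemma 3.3(iii), $\mathbb EY\le18(K+1)J$. By Markov's inequality, it suffices to show that a violating edge $(a,b)$ forces $Y\ge\beta$.

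Take the radius $\lambda\in[s_{ab},2s_{ab})$. Let $S_j$ contain $a$, $b$ and the samples reachable from either with at most $j$ edges and length at most $j\lambda$. In the event (2), let $u$ be the isolated sample. Each of $a,b$ other than $u$ itself has a simple path to $u$ with at most $k$ edges and length at most $k\lambda$, possibly through the edge $(a,b)$. It is therefore anchored at $u$.

By Lemma 3.3(ii), with probability at least $0.98\cdot2\beta$, the one or two random walks join $a$ to $b$ with at most $2h$ edges and total length at most $2h\lambda$. If all their edges had $\rho_e\le2$, then $|\partial_e|\le\xi+s_e$ on them. Equation (1) would then give $\partial_{ab}\le2h^3\lambda+2h\lambda\le6h^3s_{ab}$, a contradiction. Hence $Y\ge\beta$. □

### 3.2 Minimum-Cost Flow Based Path Following

Set

$$\eta=K^{-2/3}=D^{-2\kappa},\qquad\delta=\frac1{K\log n},\qquad\theta=\lceil\log n\rceil^{-2},\qquad t_i=\frac{\delta}{2C}(1+\eta)^i .$$

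Let $F_i=t_if+\Psi$ and $\operatorname{sub}_i(y)=\max_{\mathcal Y}F_i-F_i(y)$. We start with $y_a=0$ and $y_b=C$. This point maximizes every slack, so $\operatorname{sub}_0(y)\le\delta$.

*Phase* $i=1,2,\dots$ works with $F=F_i$ and $t=t_i$. The last phase is the first with $t_i\ge nU$, so there are $O(\eta^{-1}\log n)$ phases. A phase consists of *rounds*, each of which builds a working set of edges and attempts one step.

**Levels.** We maintain levels $j=0,\dots,j_*$, where $j_*=2\kappa-1$. For $j<j_*$, divide the phases into consecutive *blocks* of $D^{2\kappa-2-j}$ phases, and *renew* level $j$ in the first round of each block. Level $j_*$ is renewed in every round. Renewals are done in increasing order of $j$, as follows.

(i) Store the current point as $y^j$.

(ii) For $j=0$, set $X_0=V$. For $j>0$, estimate each $J_v(y^{j-1},y^j)$ from $\log^{O(1)}n$ probes. With high probability, this gives a set $X_j$ containing every $v$ with $J_v>2h^{-11}$ and none with $J_v<h^{-11}$.

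(iii) Draw $r$ new probes. For each of their $3r$ tests $\tau$, ask the query $\varphi(a,b)=y_a-y_b+\tau(a,b)/2$ with scope $X_j$. It reports the edges in scope with $s_e(y^j)<\tau(e)/2$. Store the tests and answers in place of the old ones.

**Constructing the working set.** After the renewals, draw $r$ further *step probes*. For every vertex, radius and step probe, independently draw a walk from $\pi_y$.

The *level* of an edge $e=(a,b)$ is the largest $j$ for which $X_j$ contains $a$ or $b$. Its *radius* $\lambda$ is the least radius that bounds all stored tests of that level at $e$. If no such radius exists, then $e$ has been reported, because $s_e\le2C$. We call $e$ *certified* if both of the following hold.

(C1) $s_e(y)\ge s_e(y^j)-\lambda/8$.

(C2) For some step probe, the walks drawn from $a$ and $b$ with radius $\lambda$ end at the same sample, and each has length at most $2h\lambda$.

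The *working set* $E$ consists of the edges in the stored answers, the uncertified edges, and the edges incident to samples of the step probes.

For a fixed $\lambda$, the property "$e$ has radius $\lambda$ and is uncertified" is determined by the signs of $O(r)$ separable functions. For (C2) we compare the indices of the end samples, giving empty or overlong walks dummy indices that differ between $A$ and $B$. Lemma 2.1 therefore lists these edges. All computations on probes can enumerate the $K^{O(h)}=n^{o(1)}$ walks. Apart from the queries, constructing $E$ takes $n^{1+o(1)}+\tilde O(|E|)$ time.

**The local model.** Let $\mathcal T$ be the set of $z\in[0,C]^V$ satisfying

$$s_e(z)\ge(1-\theta)s_e(y)\quad\text{for }e\in E,$$
$$s_e(z)\le(1+6h^3\theta)s_e(y)\quad\text{for }e\text{ between two samples of one step probe.}$$

Put $\chi(x)=qx/(1+qhx)$. Within each term, put $x_e=(s_e(z)-s_e(y))/(\xi+s_e(y))$. Let $G(z)$ be $t(f(z)-f(y))$ plus the expression obtained from $\Psi$ by replacing each term with $\mathbb E_{P\sim\pi_y}\sum_{e\in P}\chi(x_e)$.

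**Lemma 3.5.** *Suppose that all iterates so far are interior. Every $z\in\mathcal T$ satisfies $s(z)\ge(1-\frac1{2qh})s(y)$ and $F(z)-F(y)\ge G(z)$. If $\operatorname{sub}_i(y)>\delta$, then $\max_{\mathcal T}G\ge\theta\delta$ with probability at least $3/4$.*

*Proof.* Let $e\notin E$ have level $j$ and radius $\lambda$. Some test of that level exceeds $\lambda/2$ at $e$; for the smallest radius this holds because $\operatorname{near}\ge\zeta/2$. Since $e$ was not reported, $s_e(y^j)>\lambda/4$, and (C1) gives $s_e(y)>\lambda/8$.

By (C2), a walk of length at most $32h\,s_e(y)$ joins the ends of $e$ through the samples of one step probe. All its edges lie in $E$, and its even-numbered edges join two samples. By (1),

$$s_e(z)-s_e(y)\ge-6h^3\theta\cdot32h\,s_e(y)\ge-s_e(y)/(2qh).$$

Edges of $E$ satisfy this bound directly.

Next, each term changes by

$$-\ln\mathbb E\prod_{e\in P}(1+x_e)^{-q}\ \ge\ 1-\mathbb E\prod_{e\in P}(1+x_e)^{-q}\ \ge\ \mathbb E\sum_{e\in P}\frac{1-(1+x_e)^{-qh}}h\ \ge\ \mathbb E\sum_{e\in P}\chi(x_e).$$

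The second step is the AM–GM inequality for $h$ factors, padded with ones. The third is Bernoulli's inequality. Thus $F(z)-F(y)\ge G(z)$.

Finally, suppose $\operatorname{sub}_i(y)>\delta$. Choose $y'$ on the segment from $y$ to a maximizer of $F$, with $F(y')=F(y)+\delta$. Since $F$ is nondecreasing along this segment, $J(y,y')\le\delta/2$. By Lemma 3.4, the point $z=y+\theta(y'-y)$ lies in $\mathcal T$ with probability $1-O(rh^2K\delta)\ge3/4$.

By Jensen's inequality, $\psi(y')-\psi(y)\le q\,\mathbb E\sum_{e\in P}\ln\rho_e$. So $G(z)\ge\theta\delta$ will follow from $\chi(\theta(\rho-1))\ge\theta q\ln\rho$, that is, from

$$\frac{\rho-1}{1+qh\theta(\rho-1)}\ge\ln\rho .$$

For $\rho\le1$, the left side is at least $2(\rho-1)/(\rho+1)\ge\ln\rho$. For $\rho=e^u>1$, we have $u=O(\log n)$, hence $qh\theta\le1/(2+u)$. Then $(e^u-1)(1-qh\theta u)\ge u(1+\frac u2)\frac2{2+u}=u$, which rearranges to the claim. □

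**Taking a step.** Replace the expectations in $G$ by averages over $nK^3$ independent draws. On $\mathcal T$, each draw is bounded by $O(\log n)$ and is $n^{O(1)}$-Lipschitz in $z$. By Hoeffding's inequality and a union bound over a net of $2^{O(n\log n)}$ points, the error is at most $\theta\delta/16$ throughout $\mathcal T$, with high probability.

Next replace $\chi$ by a concave piecewise-linear approximation with $K^{O(1)}$ pieces, and round the coefficients to $O(\log n)$ bits. This gives $\hat G$ with $|\hat G-G|\le\theta\delta/8$ on $\mathcal T$.

Maximizing $\hat G$ over $\mathcal T$ is the dual of a minimum-cost flow problem. Each difference constraint becomes an uncapacitated arc, with an extra vertex for the box constraints. Each breakpoint becomes a capacitated arc, and parallel arcs are subdivided. We thus obtain a maximizer $z$ in $\tilde O(|E|)+n^{3/2+o(1)}$ time.

If $\hat G(z)<\theta\delta/2$, we *reject* the step. Otherwise the new $y$ is $(1-\zeta)z$, rounded down to multiples of $\zeta/2$. Since $c_e\ge1$, its slacks are at least $(1-\zeta)s_e(z)+\zeta/2$, so it is interior. By Lemma 3.3(i), this adjustment costs $O((tC+R)\zeta)=o(\theta\delta)$ in $F$. An accepted step therefore increases $F$ by at least $\theta\delta/4$.

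A phase ends after $\Theta(\log n)$ consecutive rejections. By Lemma 3.5, with high probability every phase $i$ ends at a point $y_i$ with $\operatorname{sub}_i(y_i)\le\delta$.

### 3.3 Efficiency

In the analysis, we stop a run as soon as one of the high-probability events fails. Write $g(y)=f(y^*)-f(y)$. Comparing $y$ with $(y+y^*)/2$ and using Lemma 3.3(i), we get

$$t_i\,g(y)\le2(R+\operatorname{sub}_i(y)).\tag{3}$$

**Lemma 3.6.** *For each interval $I$ of at most $1/\eta$ phases, there is a number $\gamma_I\ge\delta$, depending only on the instance, with the following properties.*

*(i) Every iterate $y$ of a phase $i\in I$ has $\operatorname{sub}_i(y)\le\gamma_I$. Its midpoint gap $J$ with the first iterate of $I$ is at most $\gamma_I$.*

*(ii) For a partition of the phases into intervals of length at most $m\le1/\eta$, we have $\sum_I\gamma_I=O((K^{-1/3}+m\eta R)\log n)$.*

*(iii) Phase $i$ has at most $T_i=\tilde O(\gamma_{\{i\}}/\delta)$ rounds. Moreover, $\sum T_i=\tilde O(K^{2/3})$ and $\sum T_i\gamma_{\{i\}}=\tilde O(K^{-1/3})$.*

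*Proof.* For $i\ge-1$, let $g_i$ be the value of $g$ at an exact maximizer of $F_i$. The sequence $g_i$ is nonincreasing, and $t_ig_i\le2R$ by (3). Put

$$u_i=t_i(g_{i-1}-g_i)=(1+\eta)t_{i-1}g_{i-1}-t_ig_i\ge0 .$$

Summing over the $O(\eta^{-1}\log n)$ phases gives $\sum u_i=O(R\log n)$.

Compare $y_j$ with the maximizer of $F_{j-1}$ under both $F_{j-1}$ and $F_j$. This gives $(t_j-t_{j-1})(g(y_j)-g_{j-1})\le\delta$. Hence, for $j<i\le j+1/\eta$,

$$\operatorname{sub}_i(y_j)\le\delta+(t_i-t_j)(g(y_j)-g_i)=O\Big((i-j)\Big(\delta+\eta\sum_{l=j}^iu_l\Big)\Big).$$

For $I=\{j+1,\dots,j+m\}$, let $\gamma_I$ be a large constant times $m(\delta+\eta\sum_{l=j}^{j+m}u_l)$. Steps in phase $i$ increase $F_i$. So for $i\in I$, both $y_j$ and every iterate of phase $i$ have $\operatorname{sub}_i\le\gamma_I$. The functions $F_i$ and $\Psi$ have the same midpoint gaps, which proves (i). Summation proves (ii).

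Each accepted step gains $\theta\delta/4$, which gives the bound $T_i$. Then $\sum T_i=\tilde O(1/\eta+\eta/\delta)$ and $\sum T_i\gamma_{\{i\}}=\tilde O(\delta/\eta+\eta^2/\delta)$, proving (iii). □

**Lemma 3.7.** *The expected total size of the working sets is $\tilde O(n^2K^{-1/3})$.*

*Proof.* Consider a renewal. Call an edge *atypical* if, for some radius $\lambda$, a random probe has a test exceeding $\lambda$ at that edge with probability at least $\beta$, but none of the $r$ drawn probes does. This has probability $O(\log n)(1-\beta)^r\le1/K$.

Together with Lemma 3.1, this shows that a renewal produces $\tilde O(n^2/K)$ reported or atypical edges in expectation. A renewal stays in use for one round or for one block. Lemma 3.6(iii) bounds these lifetimes deterministically, by numbers that total $\tilde O(K^{2/3})$ on each level. Such edges therefore contribute $\tilde O(n^2K^{-1/3})$.

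Now fix a round and an unreported edge $e=(a,b)$ of level $j$ and radius $\lambda$ that is not atypical for that level. By Lemma 3.2, at $y^j$ a random probe anchors $a$ and $b$ at a common sample with probability at least $\beta$. For every $l>j$, both $J_a(y^{l-1},y^l)$ and $J_b(y^{l-1},y^l)$ are at most $2h^{-11}$.

Draw a probe, and independent walks from $a$ and $b$ with radius $\lambda$. Let $\mathcal E$ be the event that

- the walks end at the same sample, and each has length at most $h\lambda$ at $y^j$; and
- every edge $e'$ on them has $|\rho_{e'}-1|\le h^{-4}$ in each of the $O(1)$ transitions $y^{l-1}\to y^l$ with $l>j$.

By Lemma 3.3(iii), the laws of this experiment at $y^j,\dots,y^{j_*}=y$ are within total variation distance $O(h^{-11/2})$ of each other. The same lemma shows that the second condition fails with probability $O(h^{-3})$. With Lemma 3.3(ii), we conclude that at $y$,

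$$\Pr[\mathcal E]\ge0.98\beta-O(h^{-3})\ge\beta/2 .$$

In the event $\mathcal E$, the slack of each of the at most $2h$ edges changes by $O(h^{-4}\xi)=O(\lambda/h^2)$ between $y^j$ and $y$. By (1), this implies (C1), which therefore holds with certainty. It also implies (C2) for that probe. So $e$ is uncertified with probability at most $(1-\beta/2)^r\le1/K$. Finally, only $O(rKn)$ edges per round are incident to samples. □

**Lemma 3.8.** *A run asks at most $K$ queries. Level $0$ asks $h^{O(1)}D^2\log n$ of them, and the other scopes have total size $h^{O(1)}n\log n/D$. The expected total defect is $\tilde O(n^2K^{-1/3})$.*

*Proof.* There are $\tilde O(K^{2/3})$ rounds and $O(D^2\log n)$ blocks of level $0$. This gives the first two counts.

Consider a renewal of level $j\ge1$ inside a block $I$ of level $j-1$. By Lemma 3.6(i) and Markov's inequality, $|X_j|\le2nh^{11}\gamma_I$. For $j<j_*$, there are at most $D$ such renewals per block, and Lemma 3.6(ii) applies with $m\eta\le D^{-2}$. For $j=j_*$, the blocks are single phases, and Lemma 3.6(iii) applies. This bounds the scopes.

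For the defect, consider a query asked at $y$ in phase $i$ with test $\tau$. If $\tau(e)\le s_e(y)$ and $s_e^*<6Ks_e(y)$, then $c_e-\varphi(e)\ge s_e(y)/2>s_e^*/(12K)$, so $e$ does not count. Lemma 3.1 bounds the number of edges failing the first condition.

For the second condition, move from $y$ to $y+(y^*-y)/K$. The objective $f$ does not decrease. The function $\Psi_1$ and each term of $\Psi_2$ lose $O(R/K)$. If $s_e^*\ge6Ks_e(y)$, then $\zeta+s_e$ at least doubles, because $y$ is interior. The term of $e$ in $\Psi_2$ then gains at least $q\ln2$. Such edges therefore form an $O(R/K+\operatorname{sub}_i(y))$ fraction of all edges. Sum over the rounds using Lemma 3.6(iii). □

**Overall efficiency.** The answers to the queries are exact and sorted, so the queries do not depend on the randomness of the data structure. By Lemmas 2.5 and 3.8, they take expected time

$$O(n^2)+n^2h^{O(1)}/D+\tilde O(n^2K^{-1/3})=O(n^2).$$

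By Lemma 3.7, all other work takes $o(n^2)$ expected time. By (3), the final point satisfies $g(y)<1/(2U)$.

**Recovering the plan.** Let $c^0$ be the cost matrix of Theorem 1.2. Put each edge in a set $S$ independently with probability $n^{-1/2}$, and run the algorithm on

$$c_e=(U+1)c^0_e+1+[e\notin S].$$

An integral plan that is optimal for $c$ is optimal for $c^0$. Such a plan $\sigma$ satisfies $\sum_e\sigma(e)s_e(y)=g(y)<1/(2U)$, so it uses only edges of slack below $1/2$.

Each of these edges lies in $S$ or in $S_y=\{(a,b):(U+1)c^0_{ab}+1<y_a-y_b\}$. Since $y$ is feasible, $S_y$ is disjoint from $S$. There are $2^{O(n\log n)}$ possible grid points $y$, so a union bound gives $|S\cup S_y|=O(n^{3/2}\log n)$ with high probability. We list these edges in one pass and compute a minimum-cost flow on them.

Finally, we check in $O(n^2)$ time that $y$ is feasible and that the flow is an integral plan of cost less than $f(y)+1/U$. This certifies optimality. By Markov's inequality, a run passes the check within $O(n^2)$ time with probability at least $1/2$. Otherwise we restart. This proves Theorem 1.2.

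## 4 Algorithms for $W_p$

**A factor-3 network.** We adapt the directed spanner of Agarwal et al. (2026), routing through nearest landmarks as in Thorup & Zwick (2005). Draw $\lceil\sqrt n\rceil$ random landmarks from $B$, make a separate vertex for each, and let $u(a)$ be the one nearest to $a$. Add the following arcs, each with a length and a weight.

(i) If $\mathsf d(a,b)<\mathsf d(a,u(a))$, add $a\to b$ with length $\mathsf d(a,b)$ and weight $1$.

(ii) For each $a$, add $a\to u(a)$ with length $3\,\mathsf d(a,u(a))$ and weight $1/3$.

(iii) For each landmark $u$ and each $b$, add $u\to b$ with length $\frac32\mathsf d(u,b)$ and weight $2/3$.

The construction takes $O(n^2)$ time and produces $O(n^{3/2}\log n)$ arcs with high probability. On every path from $a$ to $b$, the weighted average of the lengths is at least $\mathsf d(a,b)$. If the arc $a\to b$ is absent, then $\mathsf d(a,u(a))\le\mathsf d(a,b)$ and $\mathsf d(u(a),b)\le2\,\mathsf d(a,b)$. So every pair has a path whose lengths are all at most $3\,\mathsf d(a,b)$.

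A binary search with $O(\log n)$ maximum flows finds the least $\omega$ for which the arcs of length at most $\omega$ can route $\mu$ to $\nu$. Decomposing this flow gives a plan $\sigma$ with $W_\infty\le w_\infty(\sigma)\le\omega\le3W_\infty$. If $\omega=0$, this plan is optimal for every $p$, so assume $\omega>0$.

For finite $p$, let the cost of an arc be its weight times the $p$-th power of its length. By convexity, the cheapest path from $a$ to $b$ costs between $\mathsf d(a,b)^p$ and $3^p\mathsf d(a,b)^p$. By integrality, the optimal flow costs between $\omega^p/(3U)$ and $\omega^p$.

Delete the arcs that cost more than $U\omega^p$, and round the other costs up to multiples of $\varepsilon\omega^p/(18U)$. This increases the optimum by a factor of at most $1+\varepsilon/3$. The algorithm of Chen et al. (2022) takes $m^{1+o(1)}\log U\log C'$ time for $m$ arcs, capacities at most $U$ and integer costs at most $C'$. Here $C'=O(U^2/\varepsilon)$, which proves Theorem 1.3.

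**The approximation scheme.** Now let $U\le n^{O(1)}$. We first compute $\omega$ as above, checking each maximum flow in its residual graph. An integral optimal plan moves mass at least $1/U$ over a distance of at least $W_\infty$. Hence (see also Andoni et al. (2026), Lemma 2.1)

$$U^{-1/p}W_\infty\le W_p\le W_\infty.\tag{4}$$

If $p=O(\log n)$, this already gives $\omega^p/M\le W_p^p\le\omega^p$ with $M=3^pU\le n^{O(1)}$.

For larger $p$, bisect the interval $[\omega/3,\omega]$. Theorem 1.2 tests a threshold, using cost $1$ for the pairs farther apart than the threshold and cost $0$ for the others. After $O(\log(1/\varepsilon))$ calls, we have a new $\omega\le(1+\varepsilon/3)W_\infty$ and a plan with $w_\infty\le\omega$. If $U^{1/p}\le1+\varepsilon/3$, which includes $p=\infty$, this plan is $(1+\varepsilon)$-approximate by (4). Otherwise $(1+\varepsilon/3)^p<U$, and (4) gives $\omega^p/M\le W_p^p\le\omega^p$ with $M=U^2$.

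It remains to use this estimate. Let $x_{ab}=(2M/\varepsilon)(\mathsf d(a,b)/\omega)^p$, and let $c_{ab}$ be an integer in $[x_{ab},x_{ab}+2]$, capped at $\lceil5UM/\varepsilon\rceil$. Here $p\le n^{O(1)}$, so logarithms and exponentials are needed only to $O(\log n)$ bits. Tables of size $\sqrt n$ and Taylor polynomials of constant degree give each $c_{ab}$ in $O(1)$ time.

The optimal cost for $c$ is at most $2M/\varepsilon+2\le4M/\varepsilon$. The integral plan $\sigma$ returned by Theorem 1.2 therefore uses no capped entry, and

$$w_p(\sigma)^p\le W_p^p+\varepsilon\,\omega^p/M\le(1+\varepsilon)W_p^p .$$

This proves Theorem 1.1.
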